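# Learning Metric Clusters From One Anonymous Triplet per User

Claude

*Autonomous unpublished manuscript*

***Abstract*—A diverse population is better described by several Mahalanobis metrics than by one. The natural approach is to cluster users by their answers to triplet queries and then fit a metric to each cluster, which takes many answers per person. We show that the metrics can be learned in polynomial time from one noisy answer per user, without knowing who gave which answer. We assume that the items have known representations drawn independently from a smooth sub-Gaussian density on $\mathbb R^d$, and that queries are sampled from all triplets with a common anchor. Each user follows some Mahalanobis metric and flips answers at an unknown personal rate of at most $1/2$. From vote totals alone, our algorithm recovers to accuracy $\varepsilon$ every metric whose users form a noise-discounted share of at least $\alpha$. The numbers of items and users and the running time are polynomial, with a large exponent, in $d$, $1/\alpha$, $1/\varepsilon$ and a regularity parameter of the density. The metrics need not be separated or of full rank, and all remaining users may be outliers with arbitrary metrics of their own. Under the same item model, the method also learns separated mixtures of linear utilities from one pairwise comparison per user.**

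***Index Terms*—metric learning, clustering, triplet comparisons, mixtures of rankings, outliers**

## I. Introduction

Metric learning fits a distance $\|x-x'\|_M$, where $\|x\|_M^2=x^TMx$, to judgments of which of two items is closer to a third. Most guarantees concern one metric shared by everyone [2]–[4]. Tatli and Vinayak [1] introduced *metric clustering*, in which hidden subgroups use different metrics. They recover the user-triplet matrix by a nuclear norm program, analyzing two clusters, and one cluster with one outlier. They leave multiple metrics and general outliers open.

Clustering first requires enough answers from each person to place that person. If the goal is to learn the metrics, we can ask whether this is necessary. In the extreme case each person answers once, and the data are just the column sums of the user-triplet matrix.

Earlier work suggests that this is too little. Tensor methods for mixtures use at least three answers from the same person, together with rank conditions [5], [6]. Identifying an arbitrary mixture of $K$ rankings takes groups of $\lfloor\log_2K\rfloor+1$ comparisons [7]. For arbitrary binary rows observed at rate $r$, the number of users needed is exponential in $1/r$ [8]. Exact marginals determine a sparse mixture of rankings under conditions that exclude equal weights [9]. Single comparisons have been used to estimate masses of preference regions [10] and mean linear utilities [11], and mixtures of sparse classifiers can be recovered from synthesized queries [12].

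The closest passive problem is learning $K$ linear classifiers with separation $\Delta$ from singly labeled Gaussian examples. The algorithms of [13] take time $\min\{d^{O(\log K/\Delta^2)},(d/\Delta)^{O(K)}\}$. Statistical query algorithms need complexity $d^{\mathrm{poly}(1/\Delta)\log K}$ when $\Delta\ge K^{-1/10}$ [14].

**Our Contributions.** (1) For smooth sub-Gaussian items and a pool of triplets with a common anchor, we recover every cluster metric in polynomial time from one answer per user. There may be any number of clusters, with no separation, and most users may be outliers with their own metrics. We know of no earlier polynomial-time guarantee of this kind. (2) We prove a localization theorem for the resolvent of the matrix of vote margins, which lets us detect items that one hidden cluster regards as nearly tied. (3) We learn separated mixtures of linear utilities in polynomial time from anonymous comparisons within a shared set of such items. Thus the barrier of [14], which concerns independent examples, does not persist when items and comparisons are reused.

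Section II gives the model and algorithm, Section III states the results, and Section IV proves them.

## II. Modeling Metric Clustering as Tie Detection

### A. Problem Setting and Assumptions

Let $d\ge2$ and $\mathcal M=\{M\succeq0:\|M\|_F=1\}$, and let $B(M,\varepsilon)$ be the closed Frobenius ball. Each user $i\in\{1,\dots,m\}$ has a metric $M_i\in\mathcal M$. We place the anchor at the origin. Given known items $x_1,\dots,x_N$, the pool is $\mathcal T=\{(0,x_j,x_l):j<l\}$. The noiseless answer of user $i$ is $\operatorname{sign}(\|x_j\|_{M_i}-\|x_l\|_{M_i})$.

**A1.** (*Partial observations*) Each user is asked each triplet with probability $r$, independently of the items and of other users. One uniformly random triplet per user is the case $r=1/|\mathcal T|$.

**A2.** (*Noisy answers*) User $i$ flips each answer independently with unknown probability $q_i\le1/2$. The $M_i$ and $q_i$ are fixed before the items are drawn.

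**A3.** (*Regular items*) The items are independent with law $\nu$, which has a positive $C^1$ density $p$ satisfying, for some $R\ge1$,
$$|\nabla\log p(x)|\le R(1+|x|),\qquad \int e^{|x|^2/R^2}d\nu\le2 .$$

For example, any distribution on the unit ball, perturbed by $\mathcal N(0,\sigma^2I)$ noise, satisfies A3 with $R=O(1+\sigma^{-2}+\sigma\sqrt d)$. The algorithm does not know $p$.

We describe the population by
$$\mu=\frac1m\sum_{i=1}^m(1-2q_i)\,\delta_{M_i}.$$
A *cluster metric* is an $M$ with $\mu(\{M\})\ge\alpha$. Users holding any other metric are outliers.

### B. Resolvent Approach

Given $\alpha,\varepsilon\in(0,1]$ and a large absolute constant $C_0$, set
$$P=\frac{dR}{\alpha\varepsilon},\quad \lambda=P^{-C_0},\quad \Lambda=\log\frac1\lambda,\quad \gamma=\frac1{2000},\quad \kappa=\lambda^{\gamma/10},\quad N=2\lceil\lambda^{-20}\rceil .$$
Write $t_M(x)=\log\|x\|_M$. The algorithm has four steps.

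1. *Margins.* For $j<l$, let $\widehat F_{jl}$ be the sum of the answers to $(0,x_j,x_l)$, divided by $mr$. Complete $\widehat F$ to a skew-symmetric matrix.
2. *Residual.* Compute $Y=\lambda(\lambda I+\widehat F/N)^{-1}\widehat F$.
3. *Candidates.* For each $j\le N/2$, let $U$ consist of the items $x_l$ with
$$\frac1N\sum_kY_{kl}^2\le2\lambda\Lambda^2,\qquad \min\{|Y_{2j-1,l}|,|Y_{2j,l}|\}\ge\alpha/2 .$$
If $U\neq\emptyset$, find a symmetric $A$ with $\|A\|_F=1$ minimizing the variance of $x^TAx$ over $U$. This is an eigenvector problem. Record the candidate $\widehat M=(A^2)^{1/2}\in\mathcal M$.
4. *Pruning.* The score $\widehat w$ of a candidate is the average of $\widehat F_{2j-1,2j}$ over those $j$ with $0<t_{\widehat M}(x_{2j-1})-t_{\widehat M}(x_{2j})\le\kappa$, or zero if there are none. In decreasing order of score, keep each candidate that has $\widehat w\ge\alpha/2$ and is more than $\varepsilon/2$ from those already kept.

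The motivation is that a ranking's comparison matrix is of low rank apart from a thin band of near ties. Step 2 suppresses the low-rank part, in the spirit of low-rank plus sparse decomposition [15]. Two items tied for one cluster are rarely tied for another, so Step 3 isolates a level set of a single metric.

### C. Key Quantities and Additional Notation

- The *margin kernel* is $F(b,c)=\int\operatorname{sign}(\|b\|_M-\|c\|_M)\,d\mu(M)$. It defines a compact skew-adjoint operator on $L^2(\nu)$.
- The *residual of $c$* is $y_c=\lambda(\lambda+F)^{-1}F(\cdot,c)$. We use the pointwise version
$$y_c(b)=F(b,c)-\frac1\lambda\int F(b,x)y_c(x)\,d\nu(x).\tag{1}$$
Skew-adjointness gives $\|y_c\|\le1$, so $|y_c|\le2/\lambda$.
- We put $\mathcal E(x)=e^{|x|^2/(2R^2)}$ and $p_\theta(x)=e^{d\theta}p(e^\theta x)$. Dilation shifts all metrics equally: $t_M(e^\theta x)=t_M(x)+\theta$.

The norm and inner product of $L^2(\nu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. We write $X\lesssim X'$ if $X\le(P\Lambda)^CX'$ for an absolute constant $C$ independent of $C_0$. We choose $C_0$ last, so that every fixed positive power of $\lambda$ dominates these factors.

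## III. Main Results

### A. Recovery with many clusters and outliers

**Theorem III.1 (One answer per user).** *Assume A1–A3 and $mr\ge\lambda^{-20}$. With probability at least $1-\varepsilon$, the algorithm returns at most $3/\alpha$ pairs $(\widehat M,\widehat w)$ such that:*

1. *For every cluster metric $M_*$, some returned pair has $\|\widehat M-M_*\|_F\le\varepsilon$ and $\widehat w\ge\mu(\{M_*\})-\alpha\varepsilon/6$.*
2. *Every returned pair has $\mu(B(\widehat M,\varepsilon/4))\ge\widehat w-\alpha\varepsilon/6\ge\alpha/3$.*

*In particular, $P^{O(1)}$ users answering one random triplet each suffice. After the votes are tallied, the algorithm uses $P^{O(1)}$ arithmetic operations and eigendecompositions of polynomial size.*

The second conclusion rules out spurious clusters. If the clusters are resolved at scale $\varepsilon$, we also obtain their number and weights.

**Corollary III.2.** *Suppose in addition that every user holds one of $K$ cluster metrics, at pairwise distances greater than $2\varepsilon$. With the same probability, exactly $K$ pairs are returned, one per cluster, with metric error at most $\varepsilon$ and weight error at most $\alpha\varepsilon/6$.*

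**Remark 1.** Some assumption on the items is necessary, as the parity construction of [7] shows. Let $d=2t+2$ and take items from $\{0,e_1,\dots,e_d\}$. For $s\in\{0,1\}^{t+1}$, obtain $M_s$ from $\operatorname{diag}(1,\dots,d)$ by swapping entries $2l-1$ and $2l$ whenever $s_l=1$. Each triplet answer depends on at most one bit of $s$. So the uniform populations on even and on odd strings, each with $2^t$ metrics, are indistinguishable from $t$ answers per randomly drawn user.

### B. Linear utilities

**Theorem III.3.** *Suppose each user holds one of the unit vectors $v_1,\dots,v_K$, where $|v_k\pm v_l|\ge\varepsilon$ for $k\ne l$, and each vector has noise-discounted weight at least $\alpha$. A user holding $v_k$ reports $\operatorname{sign}(v_k^T(x_j-x_l))$ for one uniformly random pair of items. Assume the noise model A2 and the item model A3. Then all the vectors and weights can be recovered to accuracy $\varepsilon$, with probability at least $1-\varepsilon$, using $P^{O(1)}$ items, users and operations.*

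For standard Gaussian items, $(x_j-x_l)/\sqrt2$ is standard Gaussian. Each noiseless observation then has exactly the distribution studied in [13], [14]. Only the dependence between observations differs.

## IV. Proofs

To cover Theorem III.3, Sections IV-A to IV-D allow $\mu$ to be any finitely supported signed measure with $|\mu|(\mathcal M)\le1$. We ignore the null set on which a metric in its support vanishes. Lemma 1(c) is an elementary form of polynomial anti-concentration (compare [16]). Lemma 2 uses integration by parts as in nonstationary phase estimates, and Lemma 3 uses the classical dyadic decomposition of a triangular matrix (compare [17]).

### A. Consequences of Regularity

**Lemma 1.** *Let $M,M'\in\mathcal M$, and let $Q\neq0$ be symmetric.*

*(a) Under $\mathcal E\nu$, the function $t_M$ has density $\lesssim1$. If $\eta:\mathbb R^d\to[0,1]$ is constant on rays, then under $\eta\nu$ it has density $\lesssim(\int\eta\,d\nu)^{1/2}$.*

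*(b) For $|\theta|\le\kappa$, we have $|p_\theta-p|\lesssim|\theta|\mathcal E^{1/2}p$.*

*(c) $\nu\{|x^TQx|\le\theta|x|^2\}\lesssim(\theta/\|Q\|_F)^{1/3}$.*

*(d) $\nu\{|t_M|\le s_0\}\ge0.9$ for some $s_0$ with $e^{s_0}\lesssim1$.*

*(e) Let $\|M-M'\|_F\ge\Delta$, and let $J$ be an interval of length $\theta\le1$. Under the restriction of $\nu$ to $\{t_{M'}\in J\}$, the function $t_M$ has density $\lesssim(\theta/\Delta)^{1/6}$.*

*(f) If $\|M-M'\|_F\le\delta\le\theta/2$, then $|t_M-t_{M'}|\le\delta/\theta$ outside a cone of measure $\lesssim\theta^{1/3}$.*

*Proof.* (a) In polar coordinates $x=e^s\omega$, a measure $v\,dx$ becomes $e^{ds}v(e^s\omega)\,ds\,d\omega$, and $t_M=s+t_M(\omega)$. Bound the radial factor by its total variation in $s$. The density of $t_M$ under $\eta v\,dx$ is then at most $\int\eta\,|d\cdot v+x^T\nabla v|\,dx$. For $v=\mathcal Ep$, the integrand is $\lesssim\mathcal E^2p$. For $v=p$, it is $\lesssim\eta\mathcal Ep$, and Cauchy–Schwarz applies.

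(b) By A3, $|\log(p_\theta/p)|\le z:=C|\theta|dR(1+|x|^2)$. Hence $|p_\theta/p-1|\le ze^z\lesssim|\theta|\mathcal E^{1/2}$.

(c) Choose a unit vector $v$ with $|v^TQv|\ge\|Q\|_F/\sqrt d$. On each line parallel to $v$, the set $\{|x^TQx|\le\theta\}$ has length $\lesssim(\theta/\|Q\|_F)^{1/2}$. On almost every such line, $p$ is at most the line integral of $|\nabla p|$. Since $\int|\nabla p|\lesssim1$,
$$\nu\{|x^TQx|\le\theta\}\lesssim(\theta/\|Q\|_F)^{1/2}.\tag{2}$$
Apply this with $\theta T$ in place of $\theta$, add $\nu\{|x|^2>T\}\le R^2/T$, and take $T=(\|Q\|_F/\theta)^{1/3}$.

(d) Use (2) with $Q=M$, together with $\|x\|_M\le|x|$.

(e) Restrict $t_M$ to another interval of length $\theta$. Then $t_M-t_{M'}$ is within $\theta$ of a constant $t_0$, so $|x^TQx|\le7\theta|x|^2$ for $Q=M-e^{2t_0}M'$. Since $0\le\operatorname{tr}MM'\le1$,
$$\|Q\|_F^2\ge1-(\operatorname{tr}MM')^2\ge\Delta^2/2.\tag{3}$$
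Apply (c), and then (a) to the indicator of this cone.

(f) Outside the cone $\{\|x\|_{M'}^2\le\theta|x|^2\}$, the ratio $\|x\|_M^2/\|x\|_{M'}^2$ is within $\delta/\theta$ of $1$. Use (c). ∎

Next we show that a rapidly oscillating function of one metric is nearly orthogonal to every function of another.

**Lemma 2.** *Let $\|M-M'\|_F\ge\Delta$ and $h,\Delta\in(0,1]$. For $f\in L^2(\mathbb R)$ and $g\in H^1(\mathbb R)$,*
$$|\langle f\circ t_M,\ g'\circ t_{M'}\rangle|\lesssim h^{1/15}\Delta^{-1}\|f\|_2\big(\|g'\|_2+\|g\|_2/h\big).$$

*Proof.* By Lemma 1(a), we may take $f,g$ smooth and compactly supported. Let $\Omega_{jl}=e_je_l^T-e_le_j^T$. For standard Gaussian $\xi$, Wick's formula gives
$$\sum_{j<l}\mathbb E(\xi^TM'\Omega_{jl}M\xi)^2=\mathbb E\big[|M\xi|^2|M'\xi|^2-(\xi^TMM'\xi)^2\big]\ge1-(\operatorname{tr}MM')^2 .$$
By (3), for some $\Omega=\Omega_{jl}$ the symmetric matrix of the form $Q(x)=x^TM'\Omega Mx$ has Frobenius norm $\gtrsim\Delta$.

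The vector field $V(x)=\Omega Mx$ satisfies
$$\operatorname{div}V=0,\qquad |V|\le|x|,\qquad V^T\nabla t_M=0,\qquad V^T\nabla t_{M'}=Q/\|x\|_{M'}^2 .$$
Put $\theta=h^{2/5}$ and define two functions that are constant on rays:
$$\zeta=\frac{Q\,\|x\|_{M'}^2}{Q^2+\theta^2|x|^4},\qquad \eta=\frac{\theta^2|x|^4}{Q^2+\theta^2|x|^4}.$$
Then $\zeta V^T\nabla t_{M'}=1-\eta$ and $|\zeta|+|x||\nabla\zeta|\le C\theta^{-2}$. Integration by parts gives
$$\int f(t_M)g'(t_{M'})(1-\eta)\,d\nu=-\int f(t_M)g(t_{M'})\,V^T\nabla(\zeta p)\,dx .$$
There is no boundary term, because the field $f(t_M)g(t_{M'})\zeta pV$ is $C^1$ and integrable, with integrable divergence.

We have $|V^T\nabla(\zeta p)|\lesssim\theta^{-2}\mathcal Ep$. By Cauchy–Schwarz and Lemma 1(a), the right side is $\lesssim\theta^{-2}\|f\|_2\|g\|_2$ in absolute value. Integrating the bound of Lemma 1(c) over the level sets of $\eta$ gives $\int\eta\,d\nu\lesssim(\theta/\Delta)^{1/3}$. So, by Lemma 1(a), the part weighted by $\eta$ is $\lesssim(\theta/\Delta)^{1/6}\|f\|_2\|g'\|_2$. Add the two bounds. ∎

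### B. Localization of the Residual

**Lemma 3.** $\int\|y_c\|^2d\nu(c)\le4\lambda\Lambda$.

*Proof.* In the quantile coordinate of $t_M$, the comparison kernel of $M$ is $\operatorname{sign}(u-u')$ on $[0,1]^2$. The pairs first separated at dyadic level $l$ form $2^l$ constant blocks, each of nuclear norm $2^{-l}$. After $J=\lceil\log_2(1/\lambda)\rceil$ levels, the remainder has squared Hilbert–Schmidt norm at most $\lambda$. Integrating over $\mu$ gives $F=F_1+F_2$ with $\|F_1\|_*\le J$ and $\|F_2\|_{HS}\le\sqrt\lambda$.

The operator $T=\lambda(\lambda+F)^{-1}F$ has kernel $y_c(b)$ and operator norm at most $\lambda$. Pairing (1) with $y_c$ and using skew-adjointness gives $\|y_c\|^2=\langle y_c,F(\cdot,c)\rangle$. Thus
$$\|T\|_{HS}^2=\langle T,F\rangle_{HS}\le\lambda J+\sqrt\lambda\,\|T\|_{HS},$$
and $\|T\|_{HS}^2\le(2J+1)\lambda\le4\lambda\Lambda$. ∎

Large residuals are therefore about as rare as ties at resolution $\lambda$. We must show that false detections cannot concentrate on a level set of a metric. Set
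$$h=\lambda^{1-\gamma},\qquad \ell=\lambda^{18\gamma},\qquad \delta=\lambda^{72\gamma},\qquad \Delta=\lambda^{75\gamma}.$$
Fix $M_*\in\mathcal M$ and $s\in\mathbb R$, and write $t_*=t_{M_*}$. Call $c$ *remote* if $|t_M(c)-s|>3\ell$ for all $M\in\mathcal M\cap B(M_*,\delta)$.

**Theorem IV.1 (Localization).** *If $c$ is remote and $\|y_c\|^2\le3\lambda\Lambda^2$, then*
$$\int_{\{|t_*-s|\le\lambda\}}|y_c|\,d\nu\lesssim\lambda^{1+\gamma/2}.$$

*Proof.* Write $y=y_c$ and $I=\{|t_*-s|\le\lambda\}$, so $\nu(I)\lesssim\lambda$. Let $\rho_M$ be the density of $t_M$ under the signed measure $y\nu$. By duality and Lemma 1(a),
$$\|\rho_M\|_2\lesssim\|y\|\lesssim\sqrt\lambda.\tag{4}$$
Equation (1) says that $y=\int\phi_M\circ t_M\,d\mu$, where
$$\phi_M(t)=\operatorname{sign}(t-t_M(c))-\frac1\lambda\int\operatorname{sign}(t-t')\rho_M(t')\,dt',\qquad \phi_M'=2\delta_{t_M(c)}-\frac2\lambda\rho_M .\tag{5}$$

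*Step 1: Remove the slowly varying part.* On $\mathbb R$ and on $\mathbb R^d$ respectively, define
$$Hf(t)=f(t)-\frac1{2h}\int_{-h}^hf(t+\theta)\,d\theta,\qquad Hy(x)=y(x)-\frac1{2h}\int_{-h}^hy(e^\theta x)\,d\theta .$$
Then $H(f\circ t_M)=(Hf)\circ t_M$ for every $M$. A change of variables, Lemma 1(a,b) and Cauchy–Schwarz give
$$\int_I|y-Hy|\,d\nu\lesssim\frac\lambda h\int_{\{|t_*-s|\le2h\}}|y|\mathcal E^{1/2}d\nu\lesssim\frac\lambda h\sqrt{\lambda h}=\lambda^{1+\gamma/2}.$$

It remains to bound $Hy=\int\psi_M\circ t_M\,d\mu$, where $\psi_M=H\phi_M$. On the line, $H$ is convolution with $k''$, where $k(t)=-\frac h4(1-|t|/h)_+^2$. Hence $\psi_M=\Psi_M'$ for $\Psi_M=k*\phi_M'$. By (4), (5) and Young's inequality,
$$\|\psi_M\|_2+\|\Psi_M\|_2/h\lesssim\sqrt h+h/\sqrt\lambda\lesssim G:=\lambda^{1/2-\gamma}.\tag{6}$$

*Step 2: Split the population.* Among the shells $\{j\Delta\le\|M-M_*\|_F<(j+1)\Delta\}$ with $1\le j\le\delta/\Delta$, one has $|\mu|$-mass at most $2\lambda^{3\gamma}$. Call the metrics enclosed by this shell *near* and those beyond it *far*. Let $u_0$ and $u_1$ be their respective contributions to $Hy$. Then
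$$\|Hy-u_0-u_1\|\lesssim\lambda^{3\gamma}G,\tag{7}$$
so the shell contributes $\lesssim\lambda^{1+2\gamma}$ to $\int_I|Hy|\,d\nu$.

For far $M$, the density of $t_M$ under $\nu|_I$ has integral $\lesssim\lambda$ and supremum $\lesssim(\lambda/\Delta)^{1/6}$, by Lemma 1(e). Cauchy–Schwarz gives
$$\int_I|u_1|\,d\nu\lesssim G\sqrt\lambda\,(\lambda/\Delta)^{1/12}\le\lambda^{1+\gamma}.$$

*Step 3: An energy identity for near metrics.* Choose $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1/\ell$, equal to $1$ on $[s-\ell,s+\ell]$ and supported in $[s-2\ell,s+2\ell]$.

Let $M$ be near. Since $c$ is remote, $t_M(c)$ is more than $h$ from the support of $\chi$. By (5), $\psi_M$ is absolutely continuous on that support, and $H\rho_M=-\frac\lambda2\psi_M'$ there. Put $g_M=(\chi\psi_M)\circ t_M$. Since $H$ is symmetric on $L^2(\mathbb R)$,
$$\langle Hg_M,y\rangle=\int\chi\psi_M\,H\rho_M\,dt=-\frac\lambda2\int\chi\psi_M\psi_M'\,dt=\frac\lambda4\int\chi'\psi_M^2\,dt .$$
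This is $\lesssim\lambda G^2/\ell$ in absolute value.

On $L^2(\nu)$, the operator $H$ is nearly symmetric. Indeed,
$$\langle g_M,y(e^\theta\cdot)\rangle=\int g_M(e^{-\theta}x)\,y(x)\,p_{-\theta}(x)\,dx,$$
so Lemma 1(a,b) gives $|\langle g_M,Hy\rangle-\langle Hg_M,y\rangle|\lesssim hG\|y\|$. Therefore $g=\int_{\rm near}g_M\,d\mu$ satisfies
$$\|g\|\lesssim G,\qquad |\langle g,Hy\rangle|\lesssim\lambda^{3\gamma}G^2 .$$

Every near metric is at least $\Delta$ from every far metric. Lemma 2 and (6) give $|\langle g,u_1\rangle|\lesssim h^{1/15}\Delta^{-1}G^2\le\lambda^{3\gamma}G^2$. With (7), we obtain
$$|\langle g,u_0\rangle|\lesssim\lambda^{3\gamma}G^2.\tag{8}$$

*Step 4: Use a common cutoff.* For near $M$, let $\eta=\min\{1,|t_M-t_*|/\ell\}^2$. This function is constant on rays and dominates $(\chi(t_M)-\chi(t_*))^2$. Lemma 1(f) with $\theta=\sqrt\delta$ gives
$$\int\eta\,d\nu\lesssim\delta^{1/6}+\delta/\ell^2\lesssim\lambda^{12\gamma}.$$
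Lemma 1(a) then yields $\|g-\chi(t_*)u_0\|\lesssim\lambda^{3\gamma}G$. By (8) and $\|u_0\|\lesssim G$,
$$\int_Iu_0^2\,d\nu\le\langle\chi(t_*)u_0,u_0\rangle\lesssim\lambda^{3\gamma}G^2=\lambda^{1+\gamma}.$$
Hence $\int_I|u_0|\,d\nu\lesssim\lambda^{1+\gamma/2}$, which completes the proof. ∎

### C. Two Items Isolate a Cluster

**Lemma 4.** *Suppose $\mu(\{M_*\})\ge\alpha$ and $\mu$ is nonnegative on $B(M_*,\varepsilon)$. There is a set $S=\{s<t_*<s+\tau\}$, with $e^{|s|}\lesssim1$ and $\tau\le\lambda$, for which the following holds. For independent $b,b'\sim\nu$, define*
$$U^-=\{c\in S:\|y_c\|^2\le\lambda\Lambda^2,\ \min(|y_c(b)|,|y_c(b')|)\ge3\alpha/4\},$$
$$U^+=\{c:\|y_c\|^2\le3\lambda\Lambda^2,\ \min(|y_c(b)|,|y_c(b')|)\ge\alpha/4\}.$$
*With probability $\gtrsim\lambda^2$,*
$$\nu(U^-)\gtrsim\lambda,\qquad \nu(U^+)\lesssim\lambda,\qquad \nu\{c\in U^+\text{ remote}\}\lesssim\lambda^{1+\gamma/2}.\tag{9}$$

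*Proof.* Call $c$ *light* if $\|y_c\|^2\le\lambda\Lambda^2$. By Lemma 3, light points have mass at least $0.9$. Formulas (4) and (5) hold for every light $c$. Take $\tau=\lambda/(P\Lambda)^{C_1}$, with $C_1$ an absolute constant large enough that $\tau\le\lambda/2$ and $2\sqrt{2\tau}\|\rho_M\|_2/\lambda\le\alpha/4$ for every light $c$ and every $M$.

Let $S_k=\{k\tau<t_*<(k+1)\tau\}$ and $I_k=S_{k-1}\cup S_k\cup S_{k+1}$. The range in Lemma 1(d) meets $\lesssim1/\tau$ cells. Each has mass $\lesssim\tau$, and together they have light mass at least $0.8$. So $\gtrsim1/\tau$ of them have light mass $\gtrsim\tau$.

By Lemma 3, the pairs $(b,c)$ with $|y_c(b)|\ge\alpha/4$ have mass $\lesssim\lambda$. Hence for one of these cells, the pairs that also have $b\in I_k$ have mass $\lesssim\lambda\tau$. Fix this $k$, and put $S=S_k$ and $s=k\tau$.

Condition on $b,b'\in I_k$, an event of probability $\gtrsim\lambda^2$. Let $\pi(c)$ be the conditional probability that $|y_c(b)|\ge\alpha/4$. Then $\int\pi\,d\nu\lesssim\lambda$. For $c$ as in Theorem IV.1, we also have $\pi(c)\lesssim\lambda^{\gamma/2}$. Since $c\in U^+$ with probability at most $\pi(c)^2$, the two upper bounds in (9) hold in conditional expectation.

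For the lower bound, take a light $c\in S$ and any $x\in S_{k-1}$. Dilating $x$ by $e^{2\tau}$ carries it past $c$ in the ranking of $M_*$. Let $\mu^-$ be the negative part of $\mu$. By (5),
$$y_c(e^{2\tau}x)-y_c(x)\ge2\alpha-\frac\alpha4-2\mu^-\{M:|t_M(x)-t_M(c)|\le2\tau\}.$$
Since $\mu^-$ vanishes on $B(M_*,\varepsilon)$, Lemma 1(e) shows that the last term has integral $\lesssim\tau^{7/6}$ over $S_{k-1}$. Outside a set of mass $\lesssim\tau^{7/6}$, the increment is therefore at least $3\alpha/2$, and one of $|y_c(x)|$ and $|y_c(e^{2\tau}x)|$ is at least $3\alpha/4$.

By Lemma 1(a,b), the densities $p,p_\tau,p_{2\tau}$ differ by $\lesssim\tau^2$ in $L^1(S_{k-1})$, and $\int_{S_{k-1}}p_\tau=\nu(S)$. It follows that
$$\nu\{x\in I_k:|y_c(x)|\ge3\alpha/4\}\ge\nu(S)/2\gtrsim\nu(I_k).$$
So $\nu(U^-)$ has conditional expectation $\gtrsim\lambda$. It is always $\lesssim\lambda$, so it is $\gtrsim\lambda$ with conditional probability $\gtrsim1$. Markov's inequality, with sufficiently large implied factors, gives both upper bounds on at least half of that event. ∎

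### D. Sampling, Fitting and Scoring

We use the VC inequality [18]: for $n$ independent samples and a class of VC dimension $V$, all empirical frequencies are within $C\sqrt{(V+\log(1/\beta))/n}$ of their probabilities, except with probability $\beta$.

**Lemma 5.** *Suppose $\max_{j,l}|\widehat F_{jl}-F(x_j,x_l)|\le\lambda^9$. Outside an event of probability $\lesssim\lambda$ over the items, every $M_*$ as in Lemma 4 is within $\kappa^2$ of a candidate.*

*Proof.* Put $Y^\circ_{jl}=y_{x_l}(x_j)$. Condition on $x_j,x_l$ and apply Hoeffding's inequality to the remaining items. With a union bound, the empirical version of the integral in (1) is accurate to $\lambda^8$ for all $j,l$. Likewise, the empirical version of $\|y_{x_l}\|^2$ is accurate to $\lambda^7$.

Thus the entries of
$$E=(\lambda I+\widehat F/N)Y^\circ-\lambda\widehat F=(\lambda I+\widehat F/N)(Y^\circ-Y)$$
are $O(\lambda^8)$. By skew-symmetry, $(\lambda I+\widehat F/N)^{-1}$ has norm at most $1/\lambda$. So each column of $Y^\circ-Y$ has root mean square $O(\lambda^7)$. Substituting into $\lambda(Y^\circ-Y)=E-\widehat F(Y^\circ-Y)/N$ shows that each entry of $Y^\circ-Y$ is $O(\lambda^6)$. Consequently $U^-\subseteq U\subseteq U^+$ on the sample, for every pair in Step 3.

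Fix one of the at most $1/\alpha$ metrics $M_*$. Except with probability $O(\lambda)$, the following also hold.

- One of the $N/2$ independent pairs satisfies (9), by Lemma 4.
- For every pair, the three sets in (9) have empirical frequencies within $\lambda^2$ of their masses, by Hoeffding's inequality conditional on that pair.
- The same accuracy holds uniformly over the sets $S\cap\{|x^TQx|\le\theta|x|^2\}$, which have VC dimension $O(d^2)$.
- All items satisfy $|x_l|\lesssim1$, by A3.

Consider a pair satisfying (9). For an item that is not remote, $|x^TM_*x-e^{2s}|\lesssim\ell+\delta$. Remote items form a fraction $\lesssim\lambda^{\gamma/2}$ of $U$. So the variance of $x^TM_*x$ over $U$ is $\lesssim\lambda^{\gamma/2}$, and the same is true for the minimizer $A$.

Let $z$ be the mean of $x^TAx$ over $U$, so $|z|\lesssim1$. By (9) and Chebyshev's inequality, $\gtrsim\lambda N$ items of $S$ satisfy $|x^TAx-z|\lesssim\lambda^{\gamma/4}$. On $S$ we have $x^TM_*x=e^{2s}(1+O(\tau))$ and $|x|\gtrsim1$. These items therefore satisfy $|x^TQx|\le\theta|x|^2$, with $Q=A-ze^{-2s}M_*$ and $\theta\lesssim\lambda^{\gamma/4}$. If $Q\ne0$, uniform convergence and Lemma 1(a,c) give
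$$\lambda\lesssim\nu\big(S\cap\{|x^TQx|\le\theta|x|^2\}\big)\lesssim\lambda(\theta/\|Q\|_F)^{1/6}.$$
Hence $\|Q\|_F\lesssim\lambda^{\gamma/4}$, and $A$ is within $\lesssim\lambda^{\gamma/4}$ of $M_*$ or $-M_*$. The matrix absolute value is 1-Lipschitz in Frobenius norm on symmetric matrices. So $\|\widehat M-M_*\|_F\le\lambda^{\gamma/5}=\kappa^2$. ∎

**Lemma 6.** *For $\widehat M,M\in\mathcal M$ and independent $b,c\sim\nu$, let $\xi=t_{\widehat M}(b)-t_{\widehat M}(c)$, let $\mathcal O=\{0<\xi\le\kappa\}$, and let*
$$\sigma(\widehat M,M)=\mathbb E[\operatorname{sign}(t_M(b)-t_M(c))\mid\mathcal O].$$
*Then $\mathbb P(\mathcal O)\gtrsim\kappa$. Up to an error $\lesssim\kappa^{1/6}$, the value $\sigma(\widehat M,M)$ lies in $[0,1]$, equals $1$ if $\|M-\widehat M\|_F\le\kappa^2$, and equals $0$ if $\|M-\widehat M\|_F>\varepsilon/4$.*

*Proof.* Divide the range in Lemma 1(d) into $\lesssim1/\kappa$ intervals of length $\kappa$. By Cauchy–Schwarz, the two values of $t_{\widehat M}$ share an interval with probability $\gtrsim\kappa$. This proves the first claim.

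Write $t_M(b)-t_M(c)=\xi+D$, where $D=(t_M-t_{\widehat M})(b)-(t_M-t_{\widehat M})(c)$. The map $(b,c)\mapsto(e^\xi c,e^{-\xi}b)$ exchanges the two directions and keeps the two values of $t_{\widehat M}$. It preserves Lebesgue measure and $\xi$, and negates $D$. By Lemma 1(a,b), it changes the conditional law on $\mathcal O$ by $\lesssim\kappa$ in total variation. Averaging $\operatorname{sign}(\xi+D)$ and $\operatorname{sign}(\xi-D)$ gives
$$\big|\sigma(\widehat M,M)-\mathbb P(|D|<\xi\mid\mathcal O)\big|\lesssim\kappa .$$

Suppose $\|M-\widehat M\|_F>\varepsilon/4$. Given $b$, the event $\mathcal O\cap\{|D|<\xi\}$ confines both $t_M(c)$ and $t_{\widehat M}(c)$ to intervals of length $O(\kappa)$. By Lemma 1(e), its probability is $\lesssim\kappa^{7/6}$.

Suppose $\|M-\widehat M\|_F\le\kappa^2$. By Lemma 1(f) with $\theta=\sqrt\kappa$, we have $|D|\le2\kappa^{3/2}$ unless $b$ or $c$ lies in a cone of mass $\lesssim\kappa^{1/6}$. Lemma 1(a) then gives $\mathbb P(\mathcal O,\ |D|\ge\xi)\lesssim\kappa^{7/6}$. ∎

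The events $\mathcal O$ and $\mathcal O\cap\{t_M(b)>t_M(c)\}$ are intersections of at most three halfspaces in $(bb^T,cc^T)$, so they form a class of VC dimension $O(d^2)$. Apply the VC inequality to the $N/2$ pairs. Under the hypothesis of Lemma 5, except with probability $\lambda$, all candidates satisfy
$$\Big|\widehat w-\int\sigma(\widehat M,M)\,d\mu(M)\Big|\le\lambda.\tag{10}$$

### E. Proof of Theorem III.1 and Corollary III.2

Given the items, $\widehat F_{jl}$ is a sum of independent terms bounded by $1/(mr)$, with mean $F(x_j,x_l)$ and variance at most $1/(mr)$. Bernstein's inequality gives the hypothesis of Lemma 5 except with probability $\lambda$. All failure probabilities sum to at most $\varepsilon$.

Since $\mu\ge0$, Lemma 6 and (10) imply that every candidate satisfies
$$\mu(B(\widehat M,\kappa^2))-\alpha\varepsilon/6\le\widehat w\le\mu(B(\widehat M,\varepsilon/4))+\alpha\varepsilon/6 .$$
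The upper bound proves conclusion 2. The balls of radius $\varepsilon/4$ around returned metrics are disjoint, so at most $3/\alpha$ metrics are returned.

By Lemma 5, a cluster metric $M_*$ has a candidate within $\kappa^2$, whose score is at least $\mu(\{M_*\})-\alpha\varepsilon/6\ge\alpha/2$. Either this candidate is kept, or one within $\varepsilon/2$ of it and with at least that score is kept. This proves conclusion 1.

In the setting of the corollary, each of the disjoint balls contains exactly one cluster metric. By conclusion 1 and separation, each cluster metric lies in one of them. The two conclusions then bound the weight error from both sides. ∎

### F. Proof of Theorem III.3

Draw a uniform unit vector $\omega$, and put $\theta=\alpha\varepsilon/(Cd)$ for a large absolute constant $C$. With probability at least $1-\varepsilon/3$, every $k$ has $|v_k^T\omega|\ge\theta$.

Use the virtual anchor $a=L\omega$. Relative to it, the items satisfy A3 with $3RL$ in place of $R$. We run the algorithm with this parameter and accuracy $\varepsilon'=\theta/10$. Since $\log N=O(\log(PL))$, we can choose $L=P^{O(1)}$ so that $L\theta>R\sqrt{\log(6N/\varepsilon)}$. Then $\max_j|x_j|<L\theta$ with probability at least $1-\varepsilon/3$.

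Put $M_k=v_kv_k^T$ and $s_k=-\operatorname{sign}(v_k^T\omega)$. On these events,
$$\|x_j-a\|_{M_k}=s_kv_k^T(x_j-a)\qquad\text{for all }j,k.$$
The expected margins are thus those of the signed measure $\mu=\sum_ks_kw_k\delta_{M_k}$, where $w_k\ge\alpha$ is the weight of $v_k$. Its atoms are at least $\varepsilon$ apart, and the empirical margins concentrate as before.

Lemma 5 gives a candidate within $\kappa^2$ of every positive atom. By Lemma 6 and (10), its score is within $\alpha\varepsilon'/6$ of $w_k$. Conversely, any candidate with score at least $\alpha/2$ is within $\varepsilon'/4$ of a positive atom $M_k$, and has score at most $w_k+\alpha\varepsilon'/6$. Pruning therefore returns exactly one accurate pair per positive atom. A second run on $-\widehat F$ does the same for the negative atoms, so we also learn each $s_k$.

A top unit eigenvector of the returned matrix is within $3\varepsilon'<\theta$ of $\pm v_k$. Orienting it to have negative inner product with $\omega$ gives an estimate of $s_kv_k$, and multiplying by $s_k$ gives an estimate of $v_k$. ∎

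## V. Conclusions and Future Work

For regular items and a pool with a common anchor, anonymous vote totals reveal every sufficiently popular metric in polynomial time, whatever metrics the other users hold. Learning the metrics can therefore precede clustering the users. Assigning an individual to a cluster still requires further answers from that individual.

Our polynomial has a very large degree, and we make no claim about practical sample sizes. Open problems include finding the optimal number of users, allowing noise that depends on the distance gap, and removing the need for known item representations.
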